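# The Degree Threshold for Correlation Rounding on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yau proposed an "accelerated rounding" of a convex hierarchy for polymatrix games and Max-2CSP with $k$ actions on an $N$-vertex random graph. It uses $O(\log k)$ levels and asks for average degree $d\gtrsim k^8\log^3N$. We determine how large the degree has to be.

When payoffs are chosen adversarially after the graph is drawn, the worst additive error of the sum of squares hierarchy is $\Theta(\min\{1,\sqrt{k/d}\})$. This holds for all fixed, sufficiently large $k$ and $d$, at every level from a constant up to $\Omega(N)$. For $N$ large in terms of $k$, we show that $O(\log k)$ levels give any fixed accuracy once $d\gtrsim k^{1+\eta}$, for any fixed $\eta>0$, and that $O(\log^3k)$ levels do so once $d\ge k\,\mathrm{polylog}\,k$. In the same range we compute approximate Nash equilibria of smooth polymatrix games with nearly optimal welfare.

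Earlier analyses needed degree of order $k^4$, and the correlation inequality behind them cannot follow from a spectral gap below degree $k^2$. We replace eigenvalues by a chaining argument over increasingly accurate sketches of a pseudodistribution.

## 1 Introduction

In a polymatrix game, each player occupies a vertex of a graph, chooses one of $k$ actions, and collects a payoff from each incident edge. Approximating a Nash equilibrium is PPAD-hard even on graphs of degree three [Rub18]. Maximizing the total payoff is the problem Max-2CSP, which is also hard to approximate. One way around such results is to let the graph be random while the payoffs remain arbitrary.

The standard tool in this model is correlation rounding [BRS11, RT12]. One solves a convex relaxation and conditions on the actions of a few players, after which a typical pair of players is nearly independent. If a typical pair of *neighbors* is also nearly independent, then each player can be rounded separately.

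Passing from typical pairs to neighbors requires a degree that grows with $k$. Yau [Yau21] proposed an accelerated analysis, with only $O(\log k)$ conditionings, at the price of a much larger degree. This raises the following question.

*How many neighbors does a player with $k$ actions need for rounding to succeed, and how many more does acceleration cost?*

The answer is that order $k$ neighbors are necessary and sufficient, and that on large graphs acceleration is almost free.

The proof rests on a feature of union bounds. To show that a random graph has few edges in a set of pairs of small constant density, we can afford to describe the set with about $d$ bits per vertex. For a set of density $e^{-s}$ we can afford about $ds$ bits. We show that about $ks$ bits per vertex describe the correlations of a pseudodistribution on all but an $e^{-s}$ fraction of pairs. For large $s$ this follows from positive semidefiniteness, and for small $s$ it follows from the local distributions. Comparing the two budgets gives the threshold $d\approx k$.

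## 2 Preliminaries

**Notation:** The players are $V=[N]$, and each has $k\ge2$ actions. The graph $G$ is drawn from $G(N,d/N)$. We write $N(i)$ for the neighbors of $i$ and $E$ for the set of *ordered* adjacent pairs. For $F:V^2\to\mathbb R$, put
$$\langle F\rangle_G=\frac1{dN}\sum_{(i,j)\in E}F(i,j),\qquad \langle F\rangle=\frac1{N^2}\sum_{i\ne j}F(i,j).$$
The norm $|\cdot|_1$ is entrywise, and entropies are in nats. Throughout, $0<\epsilon\le1/2$, and $c,C$ denote positive absolute constants. "With high probability" means with probability tending to one as $N\to\infty$.

**Definition (Max-2CSP).** An instance on $G$ consists of functions $f_{ij}:[k]^2\to[-1,1]$ for $(i,j)\in E$. The value of $a\in[k]^V$ is
$$\mathrm{val}(a)=\frac1{dN}\sum_{(i,j)\in E}f_{ij}(a_i,a_j).$$
Its maximum is $\mathrm{OPT}$. The optimum of the level $\ell$ sum of squares relaxation, defined in Section 4, is $\mathrm{SoS}_\ell$.

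**Definition (Smooth Polymatrix Game).** For $L\ge1$, the $L$-smooth game given by these functions pays player $i$
$$u_i(a)=\frac Ld\sum_{j\in N(i)}f_{ij}(a_i,a_j).$$
Let $g_{i,p}(a)=u_i(p,a_{-i})-u_i(a)$. Under a product distribution $x$, the regret of $i$ is $\max_p\mathbb E_x\,g_{i,p}$, and the welfare is $W(x)=\frac1N\sum_i\mathbb E_x\,u_i$. We call $x$ an $\epsilon$-Nash equilibrium if every regret is at most $\epsilon$. Let $W^*$ be the largest welfare of an exact Nash equilibrium.

Our first theorem locates the threshold.

**Theorem 1 (Degree Threshold).**

(a) *If $d\ge Ck/\epsilon^2$, then with high probability every instance on $G$ satisfies $\mathrm{SoS}_\ell-\mathrm{OPT}\le\epsilon$ at a level $\ell=e^{O(k^2)}/\epsilon^8$.*

(b) *For fixed $k,d\ge C$, with high probability some instance on $G$ satisfies $\mathrm{SoS}_\ell-\mathrm{OPT}\ge c\min\{1,\sqrt{k/d}\}$ at a level $\ell=\Omega_d(N)$.*

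Slightly above the threshold, the level can be logarithmic in $k$.

**Theorem 2 (Accelerated Rounding).** *Let $T\ge1$ be an integer, and suppose*
$$d\ge Ck^{1+3/T}(T/\epsilon)^{10},\qquad N\ge\exp\big((kT/\epsilon)^C\big).\tag{1}$$
*With high probability, every instance on $G$ satisfies $\mathrm{SoS}_\ell-\mathrm{OPT}\le\epsilon$ at a level $\ell=O(T^2\epsilon^{-2}\ln k)$.*

In both upper bounds, an assignment of value at least $\mathrm{SoS}_\ell-\epsilon$ can be found deterministically in time $(Nk)^{O(\ell)}$. Constant $T$ gives $O(\log k)$ levels at degree $O(k^{1+\eta})$. Taking $T=\lceil\ln k\rceil$ gives $O(\log^3k)$ levels at degree $O(k\log^{10}k)$.

**Theorem 3 (Equilibrium Welfare).**

(a) *Suppose $d\ge k^{1+3/T}(TL/\epsilon)^C$ and $N\ge\exp((kTL/\epsilon)^C)$. With high probability, for every $L$-smooth game on $G$, an $\epsilon$-Nash equilibrium of welfare at least $W^*-\epsilon$ can be found in time $(Nk)^{O(T^2(L/\epsilon)^8\ln k)}$.*

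(b) *For fixed $k\ge d\ge C$, with high probability there is a $1$-smooth game on $G$ for which the equilibrium hierarchy of Section 4 overestimates $W^*$ by at least $c$ at level $\Omega_d(N)$.*

The lower bounds concern these hierarchies, not arbitrary algorithms. We do not know whether the condition on $N$ in (1) can be removed. Without it, we obtain $O(\log k)$ levels at degree $O(k^3)$ for fixed $\epsilon$; see the end of Section 6.

## 3 Related Work

Correlation rounding is due to Barak, Raghavendra and Steurer [BRS11], and its entropy form to Raghavendra and Tan [RT12]. For general 2CSPs, the guarantees of [BRS11] and of the faster algorithm of [AHRS25] depend on the number of eigenvalues above roughly $(\epsilon/k)^2$. On a random graph they therefore need $d\gtrsim(k/\epsilon)^4$. Appendix B shows why a spectral gap cannot take correlation rounding below $k^2$. Logarithmically many levels are known to suffice for dense instances [YZ14, MR17]. Boolean CSPs with a random hypergraph and adversarial signs are treated in [dT23, AMX26].

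The closest work is [Yau21], which states an accelerated rounding and a welfare guarantee at degree $(Lk/\epsilon)^8\ln^3N$. We take from it the game model, the idea of equilibrium constraints that survive conditioning, and the idea of a final repair by best responses. We use none of its lemmas. In particular, its analysis calls for an $\epsilon$-approximation of $|x|$ by a polynomial whose absolute coefficients sum to $O(1/\epsilon)$, whereas a fourth finite difference at zero forces that sum to be $\Omega(\epsilon^{-3})$.

Several other ingredients have precedents. Union bounds over compressed semidefinite solutions appear in [BHHS11], and random projection followed by unbiased rounding appears in [AK17]. Lemma 10 adapts Dudley's packing argument [Dud78] and the regularity lemma for bounded VC dimension [AFN07]. Our lower bound uses the pseudoexpectation of Grigoriev and Schoenebeck [Gri01, Sch08], with Hadamard code constraints as in [Tul09, Cha16].

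## 4 The Convex Hierarchy

**Pseudoexpectations:** Let $\mathcal J_\ell$ be the span of the functions on $[k]^V$ that depend on at most $\ell$ coordinates. A level $\ell$ pseudoexpectation is a linear map $\tilde{\mathbb E}:\mathcal J_{2\ell}\to\mathbb R$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ for all $g\in\mathcal J_\ell$. The number $\mathrm{SoS}_\ell$ is the maximum of $\tilde{\mathbb E}\,\mathrm{val}$.

Such a map gives consistent probability distributions to the tuples $a_S$ with $|S|\le\ell$. Conditioning on an event $a_S=w$ of positive probability leaves a pseudoexpectation of level $\ell-|S|$.

**Correlations:** Let $\ell\ge2$, and let $\mu_i$ be the law of $a_i$. Define
$$\Sigma_{ij}(p,q)=\Pr[a_i=p,\ a_j=q]-\mu_i(p)\mu_j(q),\qquad K(i,j)=|\Sigma_{ij}|_1.$$
The block matrix $\Sigma$ is positive semidefinite, and $\Sigma_{ii}\preceq\mathrm{diag}(\mu_i)$. The function $K$ is symmetric and takes values in $[0,2]$. We call $\langle K\rangle_G$ the *local correlation* and $\langle K\rangle$ the *global correlation*.

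**Equilibrium Constraints:** For games we maximize $\tilde{\mathbb E}\frac1N\sum_iu_i$ subject to
$$\tilde{\mathbb E}\Big[\Big(g_{i,p}-\frac{4L}d|S\cap N(i)|\Big)\mathbf 1\{a_S=w\}\Big]\le0\tag{2}$$
for all $|S|\le\ell-2$, $w\in[k]^S$, $i\notin S$ and $p\in[k]$. Changing one neighbor's strategy changes the expectation of $g_{i,p}$ by at most $4L/d$. Every Nash equilibrium is therefore feasible, and the optimum is at least $W^*$.

**Runtime:** These are bounded semidefinite programs of size $(Nk)^{O(\ell)}$. The uniform distribution lies in the relative interior of the set of pseudoexpectations. The ellipsoid method thus returns a pseudoexpectation with exponentially small error in the objective and in (2). Our estimates absorb this error, and we suppress it.

## 5 Rounding Algorithms

Rounding needs a single property of the graph.

**Definition (Local-to-Global Property).** The graph $G$ has property $\mathrm{LG}(t,A,\epsilon)$ if every level $t$ pseudoexpectation satisfies
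$$\langle K\rangle_G\le A\langle K\rangle+\epsilon.$$

The next two lemmas are the main technical results. They are proved in Sections 6 and 7.

**Lemma 4.** *If $d\ge Ck/\epsilon^2$, then with high probability $G$ has $\mathrm{LG}(2,\,Ce^{2k^2}\epsilon^{-3},\,\epsilon)$.*

**Lemma 5.** *Under (1), with high probability $G$ has $\mathrm{LG}(t,2,\epsilon)$ for some $t=O(T^2\epsilon^{-2}\ln k)$.*

We combine them with the conditioning argument of [BRS11, RT12]. Write $K^{S,w}$ for the correlations after conditioning on $a_S=w$, and $x^{S,w}$ for the product of the conditional marginals.

**Lemma 6 (Conditioning).** *Suppose $G$ has $\mathrm{LG}(t,A,\epsilon)$ with $t\ge2$, and let $r=\lceil2A^2\epsilon^{-2}\ln k\rceil$. Every level $t+r$ pseudoexpectation admits a set $S$ with $|S|<r$ and*
$$\mathbb E_{w\sim a_S}\langle K^{S,w}\rangle_G\le2\epsilon.$$

*Proof.* The potential $\frac1N\sum_iH(a_i\mid a_S)$ lies in $[0,\ln k]$. Adding a uniformly random vertex to $S$ decreases it in expectation by $N^{-2}\sum_{i,j}I(a_i;a_j\mid a_S)$. For some $S$ with $|S|<r$, this decrease is therefore at most $(\ln k)/r$. The inequalities of Pinsker and Jensen give
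$$\mathbb E_w\langle K^{S,w}\rangle\le\sqrt{2(\ln k)/r}\le\epsilon/A.$$
Now apply $\mathrm{LG}(t,A,\epsilon)$ to each conditioned pseudoexpectation. ∎

**Algorithm 1.**

1. Solve the relaxation at level $t+r$.
2. Among all $x^{S,w}$ with $|S|<r$, select one of largest expected value.
3. Fix the players' actions one at a time, never decreasing the expected value.

*Proof of Theorems 1(a) and 2.* Since $|f_{ij}|\le1$, the expected value of $x^{S,w}$ is at least
$$\tilde{\mathbb E}[\mathrm{val}\mid a_S=w]-\langle K^{S,w}\rangle_G.$$
Averaging over $w$ and using Lemma 6 shows that Algorithm 1 attains $\mathrm{SoS}_{t+r}-2\epsilon$. Apply Lemma 4 or Lemma 5 with $\epsilon/2$ in place of $\epsilon$. ∎

## 6 Sketching the Covariance

We start with the union bound described in the introduction.

**Lemma 7 (Transfer).** *Let $b,\lambda\ge1$. Let $\mathcal F$ be a family of at most $e^{bN}$ functions $V^2\to[0,1]$, chosen independently of $G$. With probability at least $1-e^{-N}$, every $F\in\mathcal F$ satisfies*
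$$\langle F\rangle_G\le\frac{e^\lambda-1}{\lambda}\langle F\rangle+\frac{4b}{\lambda d}.$$

*Proof.* The variable $X=\frac{dN}2\langle F\rangle_G$ is a sum of independent $[0,1]$-valued variables, one for each unordered pair. Its mean is $\frac{dN}2\langle F\rangle$, and $\mathbb Ee^{\lambda X}\le\exp((e^\lambda-1)\mathbb EX)$. By Markov's inequality,
$$\lambda X\le(e^\lambda-1)\mathbb EX+2bN$$
except with probability $e^{-2bN}$. Sum over $\mathcal F$. ∎

In our upper bounds $d\ge16$. Taking $F=1$ and $b=\lambda=1$, we may assume from now on that $\langle1\rangle_G\le2$.

**Lemma 8 (Gaussian Sketch).** *Let $0<\delta\le1$ and $s\ge k^2$. There is a family $\mathcal G_{\delta,s}$ of at most $\exp(O(ks/\delta^2)N)$ functions $V^2\to[0,2]$, depending only on $N,k,\delta,s$, with the following property. For every level $2$ pseudoexpectation, some $\hat K\in\mathcal G_{\delta,s}$ satisfies*
$$\langle B\rangle+\langle B\rangle_G\le e^{-2s},\qquad\text{where }B=\mathbf 1\{|\hat K-K|>\delta\}.$$

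*Proof.* We use three standard estimates [Ver18, Chapters 2 and 6]. Here $\|\cdot\|_r$ is the $L_r$ norm, with $r\ge2$.

- (Hoeffding) Independent centered variables with $|R_p|\le\gamma$ satisfy $\|\sum_pw_pR_p\|_r=O(\sqrt r\,\gamma|w|_2)$.
- (Hanson–Wright) A standard Gaussian vector $g$ satisfies $\|g^\top Ag-\operatorname{tr}A\|_r=O(r\|A\|_F)$.
- (Bernstein) If a centered variable has $L_r$ norm $O(r)$ for all $r$, then the average of $m$ independent copies exceeds $\delta\le1$ with probability at most $e^{-c\delta^2m}$.

*One sample.* Let $(Z_i)_{i\in V}$, with $Z_i\in\mathbb R^k$, be a centered Gaussian vector of covariance $\Sigma$. Round each coordinate to an adjacent multiple of $k^{-1/2}$, without bias and independently given $Z$. Call the result $Y_i=Z_i+R_i$. Each coordinate of $R_i$ has absolute value at most $k^{-1/2}$.

Fix $i\ne j$ and $M\in\{\pm1\}^{k\times k}$, and consider
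$$\xi=Y_i^\top MY_j=Z_i^\top MZ_j+R_i^\top MZ_j+Y_i^\top MR_j.$$
The last two terms are centered, so $\mathbb E\xi=\sum_{p,q}M_{pq}\Sigma_{ij}(p,q)$. We claim that $\|\xi-\mathbb E\xi\|_r=O(r)$, uniformly in $k$.

Put $D_i=\mathrm{diag}(\mu_i)$. Since $\Sigma_{ii}\preceq D_i$, we can write $Z_i=D_i^{1/2}U_ig$, with one standard Gaussian vector $g$ and $\|U_i\|_{\rm op}\le1$. The first term is then a quadratic form in $g$ whose Frobenius norm is at most
$$\|D_i^{1/2}MD_j^{1/2}\|_F=1.$$
Hanson–Wright gives the claim for this term.

For a sign vector $\sigma$, the Gaussian $\sigma^\top Z_i$ has variance at most one, and $\|\sigma^\top R_i\|_r=O(\sqrt r)$. So if $w$ is either $MZ_j$ or $M^\top Y_i$, every coordinate of $w$ has $L_r$ norm $O(\sqrt r)$. By the triangle inequality in $L_{r/2}$, so does $|w|_2/\sqrt k$.

Condition on $Z$ for the second term of $\xi$, and on $(Z,R_i)$ for the third. Hoeffding bounds the conditional $L_r$ norm of each by $O(\sqrt r)\,|w|_2/\sqrt k$. Their unconditional norms are thus $O(r)$, which proves the claim.

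*Many samples.* Take $m=\lceil Cs/\delta^2\rceil$ independent copies $Y^1,\dots,Y^m$, and set
$$\hat\Sigma_{ij}=\frac1m\sum_{h=1}^mY_i^h(Y_j^h)^\top.$$
Bernstein and a union bound over $M$ give
$$\Pr\big[|\hat\Sigma_{ij}-\Sigma_{ij}|_1>\delta\big]\le2^{k^2}e^{-c\delta^2m}.$$

*Counting.* Give vertex $i$ the label $y_i=\sqrt k\,(Y_i^1,\dots,Y_i^m)\in\mathbb Z^{km}$. Since $\operatorname{tr}\Sigma_{ii}\le1$, we have $\mathbb E\exp(|Z_i|_2^2/4)\le e^{1/2}$. Except with probability $e^{-m}$, it follows that $\sum_h|Z_i^h|_2^2\le6m$, and hence that $|y_i|_2^2\le14km$. Replace any label violating this last bound by zero. The number of possible labels is at most
$$e^{14km}\Big(\sum_{n\in\mathbb Z}e^{-n^2}\Big)^{km}\le e^{15km}.$$

Let $\hat K(i,j)=\min\{2,|\hat\Sigma_{ij}|_1\}$, computed from the labels. Let $\mathcal G_{\delta,s}$ consist of the functions obtained from all labelings.

For $i\ne j$ and $C$ large,
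$$\Pr[B(i,j)=1]\le2^{k^2}e^{-c\delta^2m}+2e^{-m}\le e^{-3s}.$$
So $\langle B\rangle+\langle B\rangle_G$ has mean at most $3e^{-3s}\le e^{-2s}$, and some outcome is as required. ∎

*Proof of Lemma 4.* We prove the lemma with error $O(\epsilon)$; rescaling $\epsilon$ then gives the statement. Let $s=k^2+\ln(1/\epsilon)$, and let $\delta$ range over the numbers $\epsilon,2\epsilon,4\epsilon,\dots$ that are at most one. For each $\delta$, apply Lemma 7 with $\lambda=s$ to the indicators $\mathbf 1\{\hat K>2\delta\}$, where $\hat K\in\mathcal G_{\delta,s}$.

Suppose first that $\langle K\rangle\le\epsilon e^{-2s}$, and take $\hat K$ from Lemma 8. Markov's inequality gives
$$\langle\mathbf 1\{\hat K>2\delta\}\rangle\le\langle K\rangle/\delta+e^{-2s}\le2e^{-2s}.$$
In Lemma 7, the factor $s$ in the size of the sketch cancels against $\lambda=s$. We obtain
$$\langle\mathbf 1\{K>3\delta\}\rangle_G\le\langle\mathbf 1\{\hat K>2\delta\}\rangle_G+e^{-2s}\le3e^{-s}+O\Big(\frac k{\delta^2d}\Big).$$
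Pointwise, $K\le3\epsilon+\sum_\delta3\delta\,\mathbf 1\{K>3\delta\}$. Summing the geometric series yields
$$\langle K\rangle_G=O\Big(\epsilon+e^{-s}+\frac k{\epsilon d}\Big)=O(\epsilon).$$

If instead $\langle K\rangle>\epsilon e^{-2s}$, then $\langle K\rangle_G\le4\le4e^{2k^2}\epsilon^{-3}\langle K\rangle$. ∎

**Remark.** Keep the same $s$, and apply Lemma 7 with $\lambda=1$ to the functions $\hat K/2$, where $\hat K\in\mathcal G_{\epsilon,s}$. This gives $\mathrm{LG}(2,2,O(\epsilon))$ whenever $d\ge ks/\epsilon^3$. At that degree, $O(\epsilon^{-2}\ln k)$ levels suffice with no condition relating $N$ to $k$.

## 7 Accelerated Rounding via Chaining

Lemma 8 applies only for $s\ge k^2$, which is why Lemma 4 needs exponentially small global correlation. We now construct sketches for smaller $s$ from the local distributions. Fix $0<\delta\le1/2$ and set
$$t_0=\lceil\delta^{-2}\ln k\rceil,\qquad v=Ck\,\delta^{-6}\ln^2k.$$
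All pseudoexpectations in this section have level $t_0+2$.

**Lemma 9 (Few Rows).** *Fix a pseudoexpectation and a nonempty set $J\subseteq V$ with $|J|\le n$. There are at most $(2n)^v$ vectors in $\mathbb R^J$ such that every row $(K(i,j))_{j\in J}$, for $i\in V$, is within $4\delta$ of one of them in the supremum norm.*

*Proof.* Fix $i$ and start with $S=\emptyset$. While some $j\in J$ has $I(a_i;a_j\mid a_S)>\delta^2$, add it to $S$. Each step lowers $H(a_i\mid a_S)$ by more than $\delta^2$. The process therefore stops with $|S|\le t_0$ and
$$I(a_i;a_j\mid a_S)\le\delta^2\qquad\text{for every }j\in J.$$

Let $\pi_j(w)$ be the law of $a_j$ given $a_S=w$. By Pinsker's inequality, replacing $a_j$ with a fresh sample from $\pi_j(a_S)$ changes the law of $(a_i,a_j)$ by at most $\sqrt2\,\delta$ in $\ell_1$. Hence $K(i,j)$ is within $\sqrt2\,\delta$ of
$$K'(j)=\mathbb E_{p\sim\mu_i}\big|\,\mathbb E[\pi_j(a_S)\mid a_i=p]-\mu_j\big|_1.$$

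We estimate $K'$ by sampling. Draw $p\sim\mu_i$. Then draw $m=\lceil k/\delta^2\rceil$ independent values $w_1,\dots,w_m$ of $a_S$ conditioned on $a_i=p$, and put
$$X(j)=\Big|\frac1m\sum_{h=1}^m\pi_j(w_h)-\mu_j\Big|_1\in[0,2].$$
Each coordinate of a random probability vector has variance at most its mean. By Cauchy–Schwarz, an average of $m$ independent copies is therefore within $\sqrt{k/m}$ of its mean in expected $\ell_1$ distance. Thus $|\mathbb EX(j)-K'(j)|\le\delta$.

Average $r=\lceil2\delta^{-2}\ln(4n)\rceil$ independent copies of the vector $X$. By Hoeffding's inequality, each coordinate is within $\delta$ of its mean except with probability $1/(2n)$. Some outcome is consequently within $4\delta$ of the row of $i$ on all of $J$.

This outcome is determined by $S$ and the $rm$ sampled elements of $[k]^S$, with no further reference to $i$. There are at most $(n+1)^{t_0}k^{t_0rm}\le(2n)^v$ possibilities. ∎

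**Lemma 10 (Partition Sketch).** *Let $s\ge\ln(k/\delta)$ and $N\ge e^{Cvs}$. There is a family $\mathcal P_{\delta,s}$ of at most $\exp(O(vs)N)$ functions $V^2\to[0,2]$, depending only on $N,k,\delta,s$, with the following property. For every pseudoexpectation, some $\tilde K\in\mathcal P_{\delta,s}$ satisfies*
$$\langle\mathbf 1\{|\tilde K-K|>17\delta\}\rangle\le e^{-2s}.$$

*Proof.* Put $\beta=e^{-2s}/2$. Given a distribution $\nu$ on $V$, call $i$ and $i'$ *far* if
$$\nu\{j:|K(i,j)-K(i',j)|>8\delta\}>\beta.$$

Suppose $M\ge2$ vertices are pairwise far. Sample $n=\lceil2\beta^{-1}\ln M\rceil$ columns from $\nu$. The rows of a given pair agree within $8\delta$ on all these columns with probability at most $M^{-2}$. Some sample therefore separates all the pairs, and Lemma 9 gives $M\le(2n)^v$. Writing $x=\ln M$, we get
$$x\le v\ln(6x/\beta)\le v\ln(12v/\beta)+x/2.$$
Since $\ln v=O(s)$, it follows that $M\le M_0$ for an integer $M_0=e^{O(vs)}$ depending only on $k,\delta,s$.

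A maximal pairwise far set thus gives a map $\rho_\nu:V\to V$ with at most $M_0$ values, such that $i$ and $\rho_\nu(i)$ are never far. Let $\rho$ be this map for the uniform distribution. Let $\rho'$ be this map for the distribution of $\rho(i)$ with $i$ uniform.

For independent uniform $i$ and $j$, each of the inequalities
$$|K(i,j)-K(\rho(i),j)|\le8\delta,\qquad |K(\rho(i),j)-K(\rho(i),\rho'(j))|\le8\delta$$
fails with probability at most $\beta$. For the second we use the symmetry of $K$. Let $\tilde K(i,j)$ be $K(\rho(i),\rho'(j))$ rounded down to a multiple of $\delta$. It has the required accuracy.

Define $\mathcal P_{\delta,s}$ to contain every function specified by two maps $V\to[M_0]$ and an $M_0\times M_0$ table of multiples of $\delta$ in $[0,2]$. Its size is at most $M_0^{2N}(3/\delta)^{M_0^2}$. This is $\exp(O(vs)N)$ because $N\ge M_0^2$. ∎

A partition sketch is accurate on most pairs, but its errors could include every edge. To rule this out, we connect it through finer sketches to a Gaussian sketch, which is accurate on most edges.

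*Proof of Lemma 5.* Again it suffices to obtain error $O(\epsilon)$. Let $\delta=\epsilon/T$, and define the scales
$$s_h=k^{2h/T}\ln(k/\delta),\qquad h=0,\dots,T.$$
We have $\ln^2k\le4T^2k^{1/T}$ and $s_0=O(k^{2/T}/\delta)$. The degree condition in (1) therefore implies
$$\frac{v\,(s_0+k^{2/T})}d=O(\delta).\tag{3}$$

Set $\mathcal F_h=\mathcal P_{\delta,s_h}$ for $h<T$, as the condition on $N$ permits. Set $\mathcal F_T=\mathcal G_{\delta,s_T}$, noting that $s_T\ge k^2$. Every $\mathcal F_h$ has size at most $\exp(O(vs_h)N)$.

We apply Lemma 7 to $T+1$ families, all independent of $G$:

- with $\lambda=1$, to the functions $F/2$ for $F\in\mathcal F_0$;
- for each $h<T$, with $\lambda=s_h$, to the indicators $\mathbf 1\{|F'-F|>34\delta\}$ for $F\in\mathcal F_h$ and $F'\in\mathcal F_{h+1}$.

Assume all these conclusions hold, and fix any pseudoexpectation. Choose sketches $K_h\in\mathcal F_h$ by Lemmas 8 and 10. Put
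$$B_h=\mathbf 1\{|K_{h+1}-K_h|>34\delta\}\quad(h<T),\qquad B_T=\mathbf 1\{|K-K_T|>\delta\}.$$

For $h<T$, the triangle inequality gives $\langle B_h\rangle\le2e^{-2s_h}$. Hence, by (3),
$$\langle B_h\rangle_G\le2e^{-s_h}+O\Big(\frac{v\,s_{h+1}}{s_hd}\Big)=O(\delta).$$
Lemma 8 gives $\langle B_T\rangle_G\le\delta$. At the coarsest scale,
$$\langle K_0\rangle_G\le2\langle K_0\rangle+O(vs_0/d)\le2\langle K\rangle+O(\delta).$$

Since $K$ and all the sketches take values in $[0,2]$, we have pointwise
$$K\le K_0+(34T+1)\delta+2\sum_{h=0}^TB_h.$$
Averaging over the edges gives $\langle K\rangle_G\le2\langle K\rangle+O(T\delta)$, and $T\delta=\epsilon$. ∎

## 8 Best Responses and Welfare

Rounding makes the average regret small. To repair the remaining players, we use the sparsity of small subgraphs.

**Fact 11.** *The probability that some set of $u$ vertices spans at least $\rho u$ undirected edges is at most*
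$$\Big[\frac{eN}u\Big(\frac{edu}{2\rho N}\Big)^{\rho}\,\Big]^u.$$

This follows from $\binom Nu\le(eN/u)^u$ and the binomial tail bound $\Pr[X\ge x]\le(e\,\mathbb EX/x)^x$.

*Proof of Theorem 3(a).* Let $\theta=c_0(\epsilon/L)^2$, where $c_0$ is a small absolute constant. Put $\tau=\epsilon d/(8L)$ and $\alpha=\epsilon/(32eL)$. With high probability, $G$ has three properties.

1. It has $\mathrm{LG}(t,2,\theta^2)$ with $t=O(T^2\theta^{-4}\ln k)$, by Lemma 5.
2. Every $U\subseteq V$ satisfies $\langle\mathbf 1\{i\in U\text{ or }j\in U\}\rangle_G\le4|U|/N+4/d$, by Lemma 7.
3. Every nonempty $U$ with $|U|\le\alpha N$ spans fewer than $\tau|U|/4$ edges.

For the third property, take $\rho=\tau/4$ in Fact 11. The degree condition gives $\tau\ge8$ and $2^{\tau/4}\ge2e/\alpha$. The bracket is then at most $u/(2\alpha N)$, so the sum over $u\le\alpha N$ is $O(1/(\alpha N))$.

*Rounding.* Solve the equilibrium hierarchy at level $t+r$, where $r=\lceil8\theta^{-4}\ln k\rceil$. Take $S$ from Lemma 6, and let $R(x)$ denote average regret.

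By (2), a player $i\notin S$ has regret under $x^{S,w}$ at most
$$\frac{4L}d|S\cap N(i)|+\frac Ld\sum_{j\in N(i)}K^{S,w}(i,j).$$
A player $i\in S$ has regret at most $2L|N(i)|/d$. Property 2 and the bounds $r/N,\,1/d\le\theta^2$ now give $\mathbb E_wR(x^{S,w})=O(L\theta^2)$. As in Section 5, we also have $\mathbb E_wW(x^{S,w})\ge W^*-2L\theta^2$.

Enumerate all conditionings on fewer than $r$ players, and select the product distribution $x$ that maximizes $W-R/\theta$. Then
$$W(x)-R(x)/\theta\ge W^*-O(L\theta).$$
Every welfare lies in $[-2L,2L]$, and $R\ge0$. It follows that $R(x)=O(L\theta)$ and $W(x)\ge W^*-O(L\theta)$.

*Repair.* Let $U_0$ be the set of players with regret above $\epsilon/2$. If it is empty, we are done. Otherwise Markov's inequality gives
$$|U_0|=O(c_0\epsilon N/L)\le\alpha N/2.$$

Starting from $U=U_0$, repeatedly add any vertex with at least $\tau$ neighbors in $U$. If $|U|$ reached $2|U_0|$, then $U$ would span at least $\tau|U|/2$ edges, contrary to property 3. So the process ends with $|U|<2|U_0|$.

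By property 3, repeatedly removing a vertex of minimum degree orders $U$ so that each vertex has fewer than $\tau$ later neighbors. In this order, switch each player of $U$ to a best response to the current profile.

A player in $U$ sees fewer than $\tau$ neighbors switch after its own turn. A player outside $U$ sees fewer than $\tau$ switch in total. Every final regret is thus at most $\epsilon/2+4L\tau/d=\epsilon$.

By property 2, the repair changes the welfare by at most $2L(4|U|/N+4/d)=O(c_0\epsilon)$. For $c_0$ small enough, the total loss is at most $\epsilon$. ∎

## A Integrality Gaps for the Hierarchy

We prove Theorems 1(b) and 3(b). Let $\kappa=2^m$ be the largest power of two that is at most $\min\{k,d\}/4$. Let $D=4^n$ be the largest power of four with $\kappa D\le d/4$. Then $\kappa D>d/16$.

**The Instance:** Split $V$ into a left half and a right half. Call a right vertex *active* if it has at least $\kappa D$ left neighbors. These events are independent, and each has probability at least $3/4$ when $d$ is large. With high probability there are at least $N/4$ active vertices.

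Each active vertex selects $\kappa D$ of its edges to the left half and names them bijectively by the pairs $(h,l)\in\mathbb F_2^m\times\mathbb F_2^{2n}$.

A left action is a bit $x_i$. A right action is a pair $(\sigma_j,z_j)\in\mathbb F_2\times\mathbb F_2^m$. Duplicate actions as needed to reach $k$. On a selected edge $e=\{i,j\}$ named $(h,l)$, both $f_{ij}$ and $f_{ji}$ equal
$$(-1)^{b_e+x_i+\sigma_j+z_j\cdot h},$$
where $b_e$ is a bit. On all other edges they are zero.

**The True Optimum:** Choose the bits $b_e$ independently and uniformly. There are at most $dN/4$ selected edges and at most $(2\kappa)^N$ distinct assignments. Hoeffding's inequality and a union bound show that some choice of the bits gives
$$\mathrm{OPT}\le\sqrt{2\ln(2e\kappa)/d}.\tag{4}$$
Fix such a choice.

**An Auxiliary Linear System:** Give each right vertex the variables $(w_j,z_j,y_j)\in\mathbb F_2\times\mathbb F_2^m\times\mathbb F_2^{2n}$. Let $Q(l)=l_1l_2+\dots+l_{2n-1}l_{2n}$. For each selected edge, impose
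$$x_i+w_j+z_j\cdot h+y_j\cdot l=b_e+Q(l).\tag{5}$$

**Lemma 12.** *With high probability, there is a pseudoexpectation of level $\ell=\Omega_d(N)$ on these variables under which every equation (5) holds with probability one. Here the variables of one vertex count as a single coordinate.*

*Proof.* For a set $F$ of selected edges, let $\partial F$ be the sum of their left sides in (5), and let $\chi(F)$ be the sum of their right sides.

With $\rho=12/11$, the bracket in Fact 11 is $O_d((u/N)^{1/11})$. Hence there is $\gamma=\gamma(d)>0$ such that, with high probability, every $F$ with $|F|\le\gamma N$ touches at least $11|F|/12$ vertices.

Consider a touched vertex whose variables all cancel in $\partial F$. On the left, it must meet at least two edges of $F$. On the right, it must meet at least three, since its edges contribute distinct nonzero forms. So $\partial F$ involves at least
$$\Big(\frac{11}{12}-\frac12-\frac13\Big)|F|=\frac{|F|}{12}\tag{6}$$
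vertices.

Let $\ell=\lfloor\gamma N/48\rfloor$, and call $F$ *short* if $|F|\le24\ell$. For short sets $F$ and $F'$, applying (6) to $F\triangle F'$ has two consequences.

- If $\partial F=\partial F'$, then $F=F'$.
- If $\partial F+\partial F'$ involves at most $2\ell$ vertices, then $F\triangle F'$ is short.

For a linear form $\varphi$ involving at most $2\ell$ vertices, define
$$\tilde{\mathbb E}(-1)^\varphi=\begin{cases}(-1)^{\chi(F)}&\text{if }\varphi=\partial F\text{ for a short }F,\\0&\text{otherwise.}\end{cases}$$
This is well defined by the first consequence. Extend it linearly.

On forms involving at most $\ell$ vertices, write $\varphi\sim\psi$ if $\varphi+\psi=\partial F$ for a short $F$. By the second consequence, this is an equivalence relation, and within the class of $\varphi_0$ we have
$$\tilde{\mathbb E}(-1)^{\varphi+\psi}=\tilde{\mathbb E}(-1)^{\varphi+\varphi_0}\cdot\tilde{\mathbb E}(-1)^{\psi+\varphi_0}.$$
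The moment matrix is therefore block diagonal, with positive semidefinite blocks of rank one. Taking $F=\emptyset$ gives $\tilde{\mathbb E}1=1$. Taking $F$ to be a single edge shows that its equation holds with probability one. ∎

*Proof of Theorem 1(b).* Factoring over the $n$ pairs of coordinates shows that
$$\sum_l(-1)^{w_j+y_j\cdot l+Q(l)}=\pm\sqrt D$$
for every $(w_j,y_j)$. Define $\sigma_j$ so that this sign is $(-1)^{\sigma_j}$. Each action is now a function of the variables at its own vertex. Lemma 12 therefore induces a level $\ell$ pseudoexpectation on actions.

By (5), the payoff on the edge named $(h,l)$ at $j$ equals $(-1)^{\sigma_j+w_j+y_j\cdot l+Q(l)}$ with probability one. These expressions sum to $\kappa\sqrt D$ at every active vertex. Thus
$$\mathrm{SoS}_\ell\ge\frac2{dN}\cdot\frac N4\cdot\kappa\sqrt D\ge\frac18\sqrt{\kappa/d}.$$
For $\kappa$ large, this is at least twice the bound (4). Since $\kappa>\min\{k,d\}/8$, the claim follows. ∎

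*Proof of Theorem 3(b).* Use the same instance with $L=1$. When $k\ge d$, we have $\kappa>d/8$ and $D=1$. Every selected edge then receives its maximum payoff with probability one, and this remains true after conditioning. No deviation gains anything, so (2) holds, even without its slack term. The relaxed welfare is at least $1/(8\sqrt8)$, while (4) gives $W^*\le\mathrm{OPT}=O(\sqrt{(\ln d)/d})$. ∎

## B The Spectral Barrier

**Proposition 13.** *Let $k=2^m\ge4$. There are weighted regular graphs with all nontrivial normalized eigenvalues in $[0,1/(k-1)]$, carrying true distributions on $[k]^V$, for which the average of $K$ over edges is at least one while the global correlation tends to zero.*

*Proof.* The vertices are the $m$-dimensional subspaces of $\mathbb F_2^n$. To sample an edge, choose a uniform nonzero vector and then two independent uniform subspaces containing it.

The resulting random walk is positive semidefinite. Its nonzero eigenvalues are those of the walk that goes from a nonzero vector to a subspace containing it and back to a nonzero vector. That walk stays put with probability $1/(k-1)$ and otherwise moves to a uniform different vector. This gives the eigenvalue bound.

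Choose a uniform linear functional on $\mathbb F_2^n$, and label each subspace by the restriction of the functional. Each vertex has $k$ possible labels. Two subspaces whose intersection has dimension $h$ satisfy $K=2(1-2^{-h})$. Adjacent subspaces have $h\ge1$. Two independent subspaces have $h=0$ with probability tending to one as $n\to\infty$. ∎

By the Alon–Boppana bound, large $d$-regular graphs have second normalized eigenvalue $\Omega(d^{-1/2})$. A local-to-global inequality derived only from the spectral gap therefore needs $d=\Omega(k^2)$. Lemmas 4 and 5 show that random graphs satisfy one at nearly the square root of that degree.
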